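\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\U}{\mathsf{U}}

\title{\LARGE\bfseries When One Disturbed Run Is as Good as Unlimited Replays:
Adaptive Observers With Unmeasured States and Random Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history stack recorded under disturbances with estimated states is biased, and it guarantees only an ultimate bound on the parameter error. This paper asks for the smallest such bound. The plant evolves on a compact invariant set, the disturbance and sensor noise are bounded and exogenous, and a small random probe may be applied. The benchmark is an experimenter who can replay the same initial state, disturbance and noise with every input. For real-analytic plants, one run attains this benchmark exactly in three cases: (a) any plant, if the disturbance is uniformly analytic in time, for example band-limited; (b) plants satisfying accessibility and observability rank conditions, if the disturbance has a sufficient finite number of bounded derivatives; (c) fully actuated second-order plants with position output, under any bounded disturbance. In these cases, almost sure parameter convergence is possible if and only if distinct parameters never share an input-output map. The known disturbance and noise bounds may be arbitrarily large, and the probe may vanish with time. An example shows that (a) fails for merely smooth disturbances. No convergence rate or efficient implementation is claimed.
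\end{abstract}

\section{Introduction}

Classical adaptive observers recover unknown parameters under persistent excitation \cite{NA}. Concurrent learning replaces this condition by a stack of data from a finite interval \cite{Parikh}, and the stack can be formed from estimated states \cite{Kam,Ogri}. Taghavifar and Delgado Aguilar \cite{TD} analyzed such a stack for one-sided Lipschitz, quadratically inner-bounded (OSL-QIB) systems. Their ultimate bound contains the state error and the disturbance on the stored windows. Convergence to zero is obtained when the disturbance and the stored residual both vanish, and in their simulation the disturbance starts only after the stack is frozen. This leaves open how much of the error is unavoidable.

For deterministic experiments, bounded disturbances impose an error floor \cite{MV,TDT}. Random inputs remove it in linear regression \cite{GP,Granichin} and in partially observed linear systems \cite{SBR}, because the disturbance adds a term that is uncorrelated with the input. This argument fails when a disturbance passes through a nonlinearity in an unmeasured state. The mean response is then itself altered, as is well known for Wiener models \cite{HLW}. The closest nonlinear results assume a probabilistic noise model \cite{HLW}, measured states and independent disturbances \cite{Musavi}, a linear regression or state-affine structure \cite{GL}, or disturbances that are absent most of the time \cite{KFL}. Without disturbances, a single input can replace all experiments on an analytic system \cite{Sussmann}. The question here is whether a single run can still do so when the disturbance never repeats.

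The contributions are: (i) a randomized output-integral stack whose ultimate error is optimal among open-loop experiments, for Lipschitz plants on a compact invariant set with exogenous disturbances; (ii) for analytic plants, an algebra of differential operators describing information that survives averaging over unknown disturbances; and (iii) the main result, Theorem~\ref{thm:main}, which shows in the three cases of the abstract that one run has the same optimal ultimate error as unlimited replays.

Several tools are borrowed. Chebyshev centers come from set-membership estimation \cite{MV}, and testing between convex hulls is standard in statistics \cite{GJN}. Higher conditional moments have been used for static regression with hidden input errors \cite{Wang}. The operator notation is that of the chronological calculus \cite{AG}, and the word ``virtual'' is taken from signal injection \cite{Combes}.

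\section{Problem Formulation}

Consider the plant of \cite{TD} with sensor noise added:
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=f(x,u,\theta)+Dd(t),\qquad y=Cx+\nu(t),\\
f(x,u,\theta)&\triangleq Ax+Bu+\phi(x,u)+\Phi(x,u)\theta .
\end{aligned}
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $\theta\in\Omega_\theta\triangleq\{\vartheta\in\R^q:\|\vartheta\|\le\bar\theta\}$. The known functions $\phi,\Phi$ are continuous, and locally Lipschitz in $x$ uniformly for bounded $u$. Norms are Euclidean, except that any fixed norm may be used for $d$. Fix finite nonnegative bounds $\bar\nu,\bar d_0,\bar d_1,\dots$ and an order $k\in\{0,1,\dots,\infty\}$.

\begin{assumption}\label{as:1}
Inputs are measurable with values in a compact convex set $\mathcal U$ that has $0$ in its interior. The signals $d,\nu$ are exogenous: they are fixed before the experiment. They satisfy
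\begin{equation}\label{eq:class}
\|\nu\|_{L^\infty}\le\bar\nu,\qquad \|d^{(j)}\|_{L^\infty}\le\bar d_j\quad(0\le j\le k),
\end{equation}
with weak derivatives. A known compact set $\mathcal X$ contains $x(0)$ and is forward invariant for all admissible $\theta,u,d$.
\end{assumption}

The choice $k=0$ allows every bounded disturbance. No mean, law or stationarity is assumed. Exogeneity, invariance of $\mathcal X$, and the freedom to choose the input are not required in \cite{TD}.

\begin{assumption}\label{as:2}
The functions $\phi,\Phi$ are real analytic near $\mathcal X\times\mathcal U$.
\end{assumption}

Assumption~\ref{as:1} holds throughout. Assumption~\ref{as:2} is used only where stated.

Let $\mathcal W$ be the set of admissible $w=(x(0),d,\nu)$, with the weak-$*$ topology on the signals. It is compact and metrizable. A pair $s=(\theta,w)$ is a \emph{scenario}, and $y_s^u$ is its output under the input $u$. Weak-$*$ convergence of $d$ implies locally uniform convergence of its integral. By Gronwall's inequality, $\int_0^ty_s^u\,d\tau$ is therefore continuous in $s$, and continuous in $u\in L^1_{\rm loc}$.

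Write $\rad\Theta$ for the radius of the smallest ball containing a bounded set $\Theta\subset\R^q$. By Helly's theorem, it is the supremum of the radii of the subsets with at most $q+1$ points.

\begin{definition}
Scenarios $s,s'$ are \emph{equivalent} if $y_s^u=y_{s'}^u$ almost everywhere for every input $u$. The \emph{replay radius} is
\[
\varrho\triangleq\sup\big\{\rad\{\theta^0,\dots,\theta^q\}:\ s^0,\dots,s^q\text{ equivalent}\big\}.
\]
\end{definition}

Thus $\varrho$ is the optimal worst-case error of an experimenter who knows the whole map $u\mapsto y_s^u$.

\begin{definition}
A \emph{scheme} generates $u$ and $\hat\theta$ causally and measurably from $y$ and a random seed, with a unique closed-loop solution. It is \emph{open loop} if $u$ does not depend on $y$. Its \emph{ultimate error} is the infimum of all $r$ such that, in every scenario, $\limsup_{t\to\infty}\|\theta-\hat\theta(t)\|\le r$ almost surely.
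\end{definition}

\begin{lemma}\label{lem:lower}
Every scheme has ultimate error at least $\varrho$.
\end{lemma}
\begin{proof}
For each seed, equivalent scenarios give the same $u$, $y$ and $\hat\theta$. If $\limsup\|\theta^l-\hat\theta\|\le r$ for $l=0,\dots,q$, then $\rad\{\theta^0,\dots,\theta^q\}\le r$.
\end{proof}

\begin{remark}\label{rem:det}
Randomization is needed in general. Let $k=0$, $D=I$, and $\|\Phi\|\le\bar\Phi$ on $\mathcal X\times\mathcal U$. Run a deterministic scheme with $\theta=0$, $d=0$, $\nu=0$, obtaining $(x,u)$. The parameter $\vartheta$ and the fixed signal $d=-\Phi(x,u)\vartheta$ reproduce this run. The ultimate error is therefore at least $\min\{\bar\theta,\bar d_0/\bar\Phi\}$.
\end{remark}

\section{Observer and Randomized Learning Identity}

The state observer is that of \cite{TD}:
\begin{equation}\label{eq:obs}
\dot{\hat x}=f(\hat x,u,\hat\theta)+L(y-C\hat x).
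\end{equation}
Put $e\triangleq x-\hat x$ and $\tilde\theta\triangleq\theta-\hat\theta$. The stored data will not involve $\hat x$.

Fix an amplitude $a\in(0,1]$. A \emph{probe} is a piecewise constant input with finitely many rational switching times and values in a fixed countable dense subset of $a\mathcal U$. A \emph{feature} is a finite product of components of the integrals $\int_0^ty\,d\tau$, with rational $t$. Enumerate all pairs of a probe and a feature by $j=1,2,\dots$. Let $\psi_j(\theta,w)$ be the value of the $j$th feature under the $j$th probe, scaled by a constant so that $|\psi_j|\le1$. Each $\psi_j$ is continuous. Put $\psi^J\triangleq(\psi_1,\dots,\psi_J)$.

\begin{definition}\label{def:stack}
Given $J$, let $\Delta$ exceed all times appearing in the first $J$ features. Choose disjoint windows $[t_i-\Delta,t_i]$, $i=1,\dots,N$. At the start of window $i$, draw a fresh uniform index $j_i\in\{1,\dots,J\}$. Apply that probe and measure that feature, with time counted from the start of the window. Let $\mathcal Y_i\in\R^J$ have $J$ times the measured value in entry $j_i$ and zeros elsewhere. The \emph{stack} is $\bar{\mathcal Y}_N\triangleq N^{-1}\sum_i\mathcal Y_i$. Between windows, any causal input may be used.
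\end{definition}

\begin{lemma}\label{lem:identity}
Let $K(\vartheta)$ be the convex hull of $\psi^J(\vartheta,\mathcal W)$. There are $w_i\in\mathcal W$ such that
\begin{equation}\label{eq:identity}
\mathcal Y_i=\psi^J(\theta,w_i)+r_i ,
\end{equation}
where $r_i$ is a martingale difference. In every scenario,
\begin{equation}\label{eq:azuma}
\Pr\{\operatorname{dist}_\infty(\bar{\mathcal Y}_N,K(\theta))>\gamma\}\le2Je^{-N\gamma^2/(2J^2)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $w_i$ consist of $x(t_i-\Delta)$ and the signals $d,\nu$ shifted by $t_i-\Delta$. By Assumption~\ref{as:1}, $w_i\in\mathcal W$, and $w_i$ is determined before $j_i$ is drawn. Hence the conditional mean of $\mathcal Y_i$ is $\psi^J(\theta,w_i)$. The average of these means lies in $K(\theta)$. Each entry of $\mathcal Y_i$ lies in $[-J,J]$, so the Hoeffding--Azuma inequality and a union bound give \eqref{eq:azuma}.
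\end{proof}

\section{Finite-Excitation Adaptive Law}

The residual in \eqref{eq:identity} averages out. What remains is an average over the unknown $w_i$, so the ambiguity of such averages must be measured.

\begin{definition}
Let $\mu^0,\dots,\mu^q$ be probability measures on $\mathcal W$. The pairs $(\theta^l,\mu^l)$ are \emph{$a$-twins} if, for each input $u$ with values in $a\mathcal U$, the law of $y^u_{(\theta^l,w)}$ under $w\sim\mu^l$ does not depend on $l$. Let $\varrho_a$ be the supremum of $\rad\{\theta^0,\dots,\theta^q\}$ over all $a$-twins.
\end{definition}

Point masses show that $\varrho\le\varrho_1\le\varrho_a$.

\begin{lemma}\label{lem:fe}
For each $\varepsilon>0$ there are $J$ and $\gamma>0$ such that, for every $Y\in\R^J$, the compact set
\[
\Theta(Y)\triangleq\{\vartheta\in\Omega_\theta:\operatorname{dist}_\infty(Y,K(\vartheta))\le\gamma\}
\]
is empty or has radius at most $\varrho_a+\varepsilon$.
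\end{lemma}
\begin{proof}
Suppose this fails for $\gamma=1/J$ and every $J$. By Helly's theorem, there are pairs $(\theta^l_J,\mu^l_J)$, $0\le l\le q$, whose parameters have radius above $\varrho_a+\varepsilon$ and whose means $\int\psi_j(\theta^l_J,w)\,d\mu^l_J$ differ by at most $2/J$ for $j\le J$. Take a subsequence along which the parameters converge and the measures converge weakly. In the limit, every $\psi_j$ has the same mean for all $l$.

The output integrals are bounded and determine the output, so their mixed moments determine its law. The laws therefore agree for every probe, and by continuity for every input in $a\mathcal U$. The limits are $a$-twins of radius at least $\varrho_a+\varepsilon$, a contradiction.
\end{proof}

Given $(a,\varepsilon,\delta)$, take $J,\gamma$ from Lemma~\ref{lem:fe} and
\[
N\ge2J^2\gamma^{-2}\log(2J/\delta).
\]
Freeze the stack at $T_F\triangleq t_N$. Let $\theta^\star$ be the center of the smallest ball containing $\Theta(\bar{\mathcal Y}_N)$, or $0$ if this set is empty. The center lies in the convex hull of the set, hence in $\Omega_\theta$. With $\theta^\star=0$ before $T_F$, the adaptive law is
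\begin{equation}\label{eq:law}
\dot{\hat\theta}=k_c(\theta^\star-\hat\theta),\qquad k_c>0,\quad\hat\theta(0)\in\Omega_\theta .
\end{equation}

\begin{lemma}\label{lem:frozen}
In every scenario, with probability at least $1-\delta$, $\|\theta-\theta^\star\|\le\varrho_a+\varepsilon$ and
\begin{equation}\label{eq:frozen}
\|\tilde\theta(t)\|\le\varrho_a+\varepsilon+2\bar\theta e^{-k_c(t-T_F)},\qquad t\ge T_F .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:azuma}, $\theta\in\Theta(\bar{\mathcal Y}_N)$ with this probability. Apply Lemma~\ref{lem:fe} and solve \eqref{eq:law}.
\end{proof}

The \emph{refreshed law} records successive stacks with parameters $(a_\ell,1/\ell,2^{-\ell})$, $\ell=1,2,\dots$, and uses the most recent $\theta^\star$ in \eqref{eq:law}.

\section{Virtual Outputs of the Disturbed Plant}

It remains to compare $\varrho_a$ with $\varrho$. Twins can be matched separately for each input, but the matching may change with the input. This section constructs one matching that works for all inputs. Assumption~\ref{as:2} is in force. Multiply $f$ by a smooth cutoff in $x$ that equals one near $\mathcal X$. This makes all flows global and changes no admissible trajectory.

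Regard $\sigma=(\nu,d,d^{(1)},\dots,d^{(k)})$ as a list of variables. Let $\Sigma$ be the compact product of balls given by \eqref{eq:class}, and put $\mathcal K\triangleq\Omega_\theta\times\mathcal X\times\Sigma$.

An \emph{operator} is a differential operator in $x$ whose coefficients are smooth in $\theta$, $x$ and finitely many entries of $\sigma$. Operators that agree near $\mathcal K$ are identified. Functions act by multiplication, and vector fields by differentiation. An operator is \emph{regular} if it involves neither $\nu$ nor, for finite $k$, $d^{(k)}$. Define the vector fields
\[
F\triangleq(f(x,0,\theta)+Dd)\cdot\nabla,\qquad g_\alpha\triangleq\partial_u^\alpha f(x,0,\theta)\cdot\nabla
\]
for $|\alpha|\ge1$. The total derivative of a regular operator $Q$ is
\[
\T Q\triangleq[F,Q]+\sum_{j<k}d^{(j+1)}\cdot\frac{\partial Q}{\partial d^{(j)}} .
\]
For a vector field $Z$ and a function $H$, write $Z(H)=[Z,H]$ for the derivative of $H$ along $Z$. If both are regular, then
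\begin{equation}\label{eq:leibniz}
Z(\T H)=\T(Z(H))-(\T Z)(H).
\end{equation}

\begin{definition}
The \emph{virtual} operators form the smallest real algebra that contains $1$, the components of $y=Cx+\nu$, and all $g_\alpha$, and that obeys two rules:
\begin{itemize}
\item[(R1)] If $Q$ is virtual and regular, then $\T Q$ is virtual.
\item[(R2)] A smooth function of finitely many virtual functions is virtual.
\end{itemize}
Scenarios are \emph{matched} if, for all $t$ outside one null set, every virtual function takes the same value along their trajectories with $u=0$.
\end{definition}

In particular, $Z(H)$ is virtual whenever $Z$ and $H$ are.

\begin{lemma}\label{lem:match}
If $(\theta^l,\mu^l)$, $0\le l\le q$, are $a$-twins for some $a>0$, then there are $w^l\in\mathcal W$ such that the scenarios $(\theta^l,w^l)$ are matched.
\end{lemma}
\begin{proof}
For a scenario $s$, let $\U_{t,t'}$ denote composition with the flow from time $t$ to time $t'$ under $u=0$. Then $\U_{0,t}\U_{t,t'}=\U_{0,t'}$ and $\partial_t\U_{0,t}=\U_{0,t}F$. Put
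\[
Q_t\triangleq\U_{0,t}\,Q(\theta,\sigma(t))\,\U_{0,t}^{-1}.
\]
Defining $\sigma(t)$ through limits of time averages makes it jointly Borel in $(s,t)$. If $Q$ is regular, then $Q_t$ is locally Lipschitz in $t$, and
\begin{equation}\label{eq:heis}
\partial_tQ_t=(\T Q)_t\quad\text{almost everywhere}.
\end{equation}

Let $\lambda$ be the difference of the scenario laws of two of the twins. Call a set of operators \emph{balanced} if every finite sequence from it satisfies
\begin{equation}\label{eq:corr}
\int\big(Q^1_{t_1}\cdots Q^r_{t_r}1\big)(x(0))\,d\lambda(s)=0
\end{equation}
for almost all $0<t_1<\dots<t_r$. The integrand involves only finitely many derivatives of the coefficients at points of $\mathcal K$. It is bounded on bounded time intervals, uniformly in $s$.

\emph{Step 1: the generators are balanced.}
For $v\in a\mathcal U$ put $G_v\triangleq(f(x,v,\theta)-f(x,0,\theta))\cdot\nabla$. Let $\U^v$ be defined like $\U$, with the constant input $v$. The term $Dd$ cancels in the difference of the two flows over $[t,t+h]$. That difference is $h(f(\cdot,v,\theta)-f(\cdot,0,\theta))+O(h^2)$ in every $C^j$ norm. Hence
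\begin{equation}\label{eq:needle}
h^{-1}(\U^v_{t,t+h}-\U_{t,t+h})\chi\to G_v\chi\quad\text{in }C^\infty_{\rm loc},
\end{equation}
uniformly in $s$ and for $\chi$ in bounded subsets of $C^\infty_{\rm loc}$.

Take a sequence of output components and fields $G_v$. Assign a closed time interval to each output and a time $t_i$ to each field, all disjoint and in the order of the sequence. For a subset of the fields, apply the input that equals the corresponding $v$ on each $[t_i,t_i+h]$ and is zero elsewhere. The product of the outputs, each integrated over its interval, has zero $\lambda$-integral because the pairs are twins.

Before integration in time, this product is an alternating product of flow operators and output multiplications, applied to $1$ and evaluated at $x(0)$. Sum over the subsets with alternating signs. This replaces the flow operator on each $[t_i,t_i+h]$ by $\U^v-\U$. Divide by $h$ for each field and let $h\to0$. By \eqref{eq:needle}, we obtain \eqref{eq:corr} integrated over the output intervals.

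Each $g_\alpha$ is a $C^\infty_{\rm loc}$ limit of difference quotients of the $G_v$, so the same identity holds with the fields $g_\alpha$. Lebesgue differentiation then removes the time integrals.

\emph{Step 2: the operations preserve balance.}
Adjoining $1$ or a linear combination is harmless. For any other new operator, use induction on its number of occurrences in \eqref{eq:corr}, and consider one occurrence, at time $t_i$.

For a product $QQ'$, the induction hypothesis applies with $Q_{t_i}Q'_{t_i+h}$ in that position, for almost all times and almost all small $h>0$. Average over $h\in(0,h_0)$ and let $h_0\to0$. By Fubini's theorem, almost every $t_i$ is a Lebesgue point of the entries of $\sigma$ for $|\lambda|$-almost every $s$. The integrand depends continuously on $h$ and on the value $\sigma(t_i+h)$. Dominated convergence gives \eqref{eq:corr} with $(QQ')_{t_i}$.

For $\T Q$, subtract the identities with $Q$ at two times. Then use \eqref{eq:heis}, Fubini's theorem and Lebesgue differentiation. For (R2), approximate the smooth function by polynomials, together with the required derivatives, on a compact neighborhood of the range of its arguments.

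Each virtual operator arises from finitely many operations. Hence the set of all virtual operators is balanced.

\emph{Step 3: matching.}
Choose countably many virtual functions $H_j$ that are dense among all virtual functions in the norm of $C(\mathcal K)$. Let $\Lambda(s)\in\R^{\mathbb N}$ list the integrals of the $H_j$ over rational intervals, along the trajectory with $u=0$.

For functions, the integrand in \eqref{eq:corr} is the product of their values, and their order is immaterial. So $\Lambda$ has the same mixed moments for all twins. Its coordinates are bounded, so it has the same law for all twins.

By Lusin's theorem, there are compact sets of $\mu^l$-measure above $q/(q+1)$ on which $\Lambda(\theta^l,\cdot)$ is continuous. Their $q+1$ images are compact and have measure above $q/(q+1)$ under the common law. They therefore share a point. Its preimages are matched scenarios.
\end{proof}

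\begin{definition}
The plant is \emph{closed} if there are finitely many regular virtual fields $X_1,\dots,X_b$ such that each $g_\alpha$ and each $\T X_i$ has the form $\sum_jc_jX_j$ with virtual functions $c_j$. The disturbance class is \emph{uniformly analytic} if $k=\infty$ and $\bar d_j\le c^{j+1}j!$ for some $c$ and all $j$.
\end{definition}

By Bernstein's inequality, signals on $\R$ of amplitude $\bar d_0$ and bandwidth $\omega$ satisfy \eqref{eq:class} with $\bar d_j=\bar d_0\omega^j$. This class is uniformly analytic for every $\omega$.

\begin{lemma}\label{lem:equiv}
If the disturbance class is uniformly analytic, or the plant is closed, then matched scenarios are equivalent.
\end{lemma}
\begin{proof}
Let $s,s'$ be matched on a set $E\subset(0,\infty)$ of full measure. Work with germs of smooth functions of $(x,x')$ at $z_0\triangleq(x(0),x'(0))$. For a virtual field $Z$ and a virtual function $H$, put
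\[
\widehat Z_t\triangleq Z_t\oplus Z'_t,\qquad\widehat H_t\triangleq H_t(x)-H'_t(x'),
\]
where primes refer to $s'$. Then
\begin{equation}\label{eq:pair}
\widehat Z_t(\widehat H_t)=\widehat{Z(H)}_t,\qquad\widehat H_t(z_0)=0\quad(t\in E).
\end{equation}
We first prove that, for $r\ge0$ and $t,t_1,\dots,t_r\in E$,
\begin{equation}\label{eq:kernel}
\big(\widehat g_{\alpha_1,t_1}\cdots\widehat g_{\alpha_r,t_r}\widehat y_t\big)(z_0)=0 .
\end{equation}

\emph{Analytic disturbances.}
Fix $t\in E$. Both disturbances are analytic in time, so the left side of \eqref{eq:kernel} is analytic in $(t_1,\dots,t_r)\in(0,\infty)^r$. Since $k=\infty$ and the fields $\T^jg_\alpha$ do not involve $\nu$, all these fields are virtual. By \eqref{eq:heis} and \eqref{eq:pair}, every partial derivative at $(t,\dots,t)$ equals $\widehat H_t(z_0)=0$ for some virtual $H$. This proves \eqref{eq:kernel}. The noise is never differentiated.

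\emph{Closed plants.}
For a word $\beta$ in $\{1,\dots,b\}$, possibly empty, let $\widehat X_{\beta,t}$ be the corresponding product of the $\widehat X_{i,t}$. Put
\[
\mathcal I_t\triangleq\{\chi:(\widehat X_{\beta,t}\chi)(z_0)=0\text{ for all }\beta\}.
\]
This is an ideal by the Leibniz rule, and it is invariant under each $\widehat X_{i,t}$. For $t\in E$, it contains every $\widehat H_t$ by \eqref{eq:pair}. If $Z=\sum_jc_jX_j$ with virtual $c_j$, then
\begin{equation}\label{eq:split}
\widehat Z_t=\sum_jc_{j,t}(x)\widehat X_{j,t}-\sum_j\widehat c_{j,t}\,(0\oplus X'_{j,t}).
\end{equation}
For $t\in E$, the second sum maps every germ into $\mathcal I_t$.

Fix a germ $\chi$ and a length $r$. The functions $\omega_\beta(t)\triangleq(\widehat X_{\beta,t}\chi)(z_0)$, $|\beta|\le r$, are locally Lipschitz. By \eqref{eq:heis}, differentiation replaces one factor $X_i$ at a time by $\T X_i$. Substitute \eqref{eq:split}. Its second sum contributes zero. By the Leibniz rule, its first sum contributes a linear combination of the $\omega_{\beta'}$ with $|\beta'|\le r$, with locally bounded coefficients.

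The $\omega_\beta$ thus solve a finite homogeneous linear differential system. If they all vanish at one time, they vanish at all times. Hence $\mathcal I_t=\mathcal I$ does not depend on $t$. By \eqref{eq:split}, each $\widehat g_{\alpha,t_i}$ with $t_i\in E$ preserves $\mathcal I$. Since $\widehat y_t\in\mathcal I$, \eqref{eq:kernel} follows.

\emph{From \eqref{eq:kernel} to equivalence.}
The fields $G_v$ are analytic in $v$, with Taylor coefficients $g_\alpha/\alpha!$, and $\mathcal U$ is connected. So \eqref{eq:kernel} also holds with any fields $G_{v_i}$, $v_i\in\mathcal U$.

Let $u$ be piecewise constant. Drive both scenarios by $F+\kappa G_{u(t)}$, with $\kappa\in[0,1]$. The trajectories stay in $\mathcal X$, because they are limits of trajectories whose inputs alternate rapidly between $u$ and $0$. The output difference at time $t\in E$ is therefore analytic in $\kappa\in[0,1]$.

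Write the flow operator as $\mathsf V_t\U_{0,t}$. Then $\partial_t\mathsf V_t=\kappa\mathsf V_tG_{u(t),t}$. By iteration, the $r$th Taylor coefficient of the output difference at $\kappa=0$ is
\[
\int_{0<t_1<\dots<t_r<t}\!\!\big(\widehat G_{u(t_1),t_1}\cdots\widehat G_{u(t_r),t_r}\widehat y_t\big)(z_0)\,dt_1\cdots dt_r .
\]
All these coefficients vanish, so the outputs agree at $\kappa=1$. Continuity in $u$ extends the equality to all inputs.
\end{proof}

\begin{definition}\label{def:classes}
The plant is \emph{minimal} if two rank conditions hold at each point of $\mathcal K$, formed with $k=\infty$:
\begin{itemize}
\item the fields $\T^ig_\alpha$ and their iterated Lie brackets span $\R^n$;
\item the $x$-gradients of the components of $Cx$ and of their iterated derivatives under $\T$ and the $g_\alpha$ span $\R^n$.
\end{itemize}
It is \emph{linearly minimal} if the fields $\T^ig_\alpha$ with $|\alpha|=1$, $i<n$, and the functions $\T^jCx$ with $j<n$ suffice.

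It is \emph{fully actuated of second order} if $x=(x_1,x_2)\in\R^p\times\R^p$, $Cx=x_1$, $f=(x_2,f_2)$, and $\partial_uf_2(x,0,\theta)$ has rank $p$ on $\mathcal X\times\Omega_\theta$. The matrix $D$ is arbitrary.
\end{definition}

Minimality consists of the usual strong accessibility and observability rank conditions \cite{SJ,HK}, with $d$ treated as a function of time. Linear minimality is the test of \cite{SM} for the linearizations at $u=0$.

\begin{lemma}\label{lem:closed}
A minimal plant is closed for all $k\ge k_0$, for some finite $k_0$. For a linearly minimal plant, $k_0=2n-2$ suffices. A fully actuated second-order plant is closed for every $k\ge0$.
\end{lemma}
\begin{proof}
The pseudoinverse is smooth on the manifold of matrices of a given rank. By (R2), a matrix of virtual functions with constant rank near $\mathcal K$ therefore has a virtual pseudoinverse.

\emph{Minimal plants.}
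First let $k=\infty$. Call a regular function $H$ \emph{readable} if $Z(H)$ is virtual for every regular virtual field $Z$. The components of $Cx$ are readable, since $Z(Cx)=[Z,y]$. If $H$ is readable, then $g_\alpha(H)$ is virtual and hence readable, and $\T H$ is readable by \eqref{eq:leibniz}.

By compactness, finitely many fields $X_i$ and functions $H_j$ from Definition~\ref{def:classes} give full rank on all of $\mathcal K$. Let $\mathcal C$ have columns $X_i$, and let $\mathcal O$ have rows $\nabla H_j$. The matrix $\mathcal O\mathcal C$ is virtual and has rank $n$. For every regular virtual field $Z$, the vector $\mathcal OZ$ is virtual. Since $\mathcal O$ is injective and $\mathcal C$ is surjective,
\[
Z=\mathcal C\,(\mathcal O\mathcal C)^\dagger\mathcal OZ .
\]
Apply this to $Z=\T X_i$ and $Z=g_\alpha$. The construction uses derivatives of $d$ up to a finite order that does not depend on $\alpha$. It therefore remains valid for all large finite $k$.

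\emph{Linearly minimal plants.}
Both $\T^ig_\alpha$ and $\T^iCx$ involve only derivatives of $d$ of order below $i$. Induction on $j$, using \eqref{eq:leibniz}, shows that $(\T^ig_\alpha)(\T^jCx)$ is virtual whenever $i+j\le k+1$. The construction needs $i\le n$ and $j\le n-1$, and it needs $\T^ig_\alpha$ to be regular for $i\le n-1$. All of this holds when $k\ge2n-2$.

\emph{Second-order plants.}
Let $Z$ be a regular virtual field. Then $Z(x_1)=[Z,y]$ is virtual and regular. Also, $Z(x_2)=Z(\T x_1)$ is virtual by \eqref{eq:leibniz}. So all coefficients of $Z$ are virtual. This applies to each $g_\alpha$.

Multiplying the fields $g_\alpha$, $|\alpha|=1$, by the pseudoinverse of $\partial_uf_2$ shows that each $\partial/\partial x_{2,i}$ is virtual. The field
\[
-\T\frac{\partial}{\partial x_{2,i}}=\frac{\partial}{\partial x_{1,i}}+\frac{\partial f_2}{\partial x_{2,i}}\cdot\nabla_{x_2}
\]
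is virtual and regular, so its coefficients are virtual. Subtraction shows that $\partial/\partial x_{1,i}$ is virtual. Finally, $\T$ of any coordinate field does not involve $d$. It is thus regular and has virtual coefficients. The coordinate fields close the plant.
\end{proof}

\section{Stability Analysis}

The first theorem needs neither analyticity nor any smoothness of the disturbance.

\begin{theorem}\label{thm:lip}
Under Assumption~\ref{as:1}, the refreshed law has ultimate error at most $\limsup_\ell\varrho_{a_\ell}$. The smallest ultimate error of an open-loop scheme is exactly $\varrho_1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:frozen} and the Borel--Cantelli lemma, almost surely all but finitely many stacks satisfy $\|\theta-\theta^\star\|\le\varrho_{a_\ell}+1/\ell$. The filter \eqref{eq:law} does not increase the upper limit of this error. Taking $a_\ell=1$ and $u=0$ between windows gives an open-loop scheme with error at most $\varrho_1$.

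Conversely, run an open-loop scheme on $1$-twins, with $w\sim\mu^l$ independent of the seed. The process $\hat\theta$ has the same law for all $l$. If the ultimate error is below $r$, then under this law $\limsup\|\theta^l-\hat\theta\|\le r$ almost surely for all $l$. Hence $\rad\{\theta^0,\dots,\theta^q\}\le r$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, together with one of the following:
\begin{itemize}
\item[(a)] the disturbance class is uniformly analytic;
\item[(b)] the plant is minimal and $k\ge k_0$, with $k_0$ from Lemma~\ref{lem:closed};
\item[(c)] the plant is fully actuated of second order, and $k\ge0$ is arbitrary.
\end{itemize}
Then $\varrho_a=\varrho$ for every $a\in(0,1]$, and:
\begin{enumerate}
\item The smallest ultimate error among all schemes, including those with feedback, is $\varrho$. The refreshed law attains it with probes whose amplitudes tend to zero and whose windows have time density zero.
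\item Some scheme achieves $\hat\theta(t)\to\theta$ almost surely in every scenario if and only if equivalent scenarios always have equal parameters.
\item For all $a\in(0,1]$ and $\varepsilon,\delta\in(0,1)$, one finite frozen stack gives \eqref{eq:frozen} with $\varrho$ in place of $\varrho_a$, with probability at least $1-\delta$ in every scenario. No excitation is needed after $T_F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $a$-twins. Lemma~\ref{lem:match} gives matched scenarios with the same parameters. By Lemmas~\ref{lem:equiv} and \ref{lem:closed}, these scenarios are equivalent. Thus $\varrho_a\le\varrho$, and the reverse inequality always holds.

For 1), combine Lemma~\ref{lem:lower} with Theorem~\ref{thm:lip} for $a_\ell=1/\ell$. The gaps between windows are free, so they can be made long enough to give density zero. Statement 2) is the case $\varrho=0$. Statement 3) is Lemma~\ref{lem:frozen}.
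\end{proof}

Outside these three cases, Lemma~\ref{lem:match} still gives a sufficient test that uses only differentiation.

\begin{corollary}\label{cor:test}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, with any $k\ge0$. Suppose that any two points of $\mathcal K$ with different $\theta$ are separated by a virtual function. Then $\varrho_a=\varrho=0$ for all $a$, and conclusions 1)--3) of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
Matched scenarios have equal parameters, so Lemma~\ref{lem:match} gives $\varrho_a=0$. Conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:state}
In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:test}, suppose $\|\Phi\|\le\bar\Phi$ on $\R^n\times\mathcal U$. Suppose also that $P\succ0$ and $a_e,a_d>0$ satisfy
\begin{multline}\label{eq:diss}
2e^\top P\big[f(x,u,\theta)-f(\hat x,u,\theta)-LCe+Dd\big]\\
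\le-a_e\|e\|^2+a_d\|d\|^2
\end{multline}
for all admissible $x,u,\theta,d$ and all $\hat x\in\R^n$. Then \eqref{eq:obs} with the refreshed law satisfies, almost surely,
\[
\limsup_{t\to\infty}\|e\|\le\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}
\left(\sqrt{\frac{a_d}{a_e}}\,\bar d_0+\frac{2b_\star}{a_e}\right),
\]
where $b_\star\triangleq\|P\|\bar\Phi\varrho+\|PL\|\bar\nu$.
\end{corollary}
\begin{proof}
Let $V=e^\top Pe$. The error dynamics add $\Phi(\hat x,u)\tilde\theta-L\nu$ to the bracket in \eqref{eq:diss}. For each $b>b_\star$, it follows that eventually
\[
\dot V\le-a_e\|e\|^2+2b\|e\|+a_d\bar d_0^2 .
\]
The right side is negative and decreasing in $\|e\|$ for $\|e\|>\sqrt{a_d/a_e}\,\bar d_0+2b/a_e$. Compare with sublevel sets of $V$ and let $b\downarrow b_\star$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:diss} is what the OSL-QIB LMI provides in the global case of \cite[Lemma~1]{TD}. When $\varrho=0$, Corollary~\ref{cor:state} gives the same bound as for a known parameter. It contains no stored state error and no output-matching term.
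\end{remark}

\section{Examples and Discussion}

In the examples, $\mathcal U=[-1,1]$ and $d$ is measured in the maximum norm.

\emph{The plant simulated in \cite{TD}.}
There $D=I$, the state $x_1$ is measured, and the input enters $\dot x_1$ through $\theta_1u+\theta_2\sin2u$. Cubic damping makes a large ball invariant. The virtual functions $g_1(y)=\theta_1+2\theta_2$ and $g_3(y)=-8\theta_2$ determine $\theta$. By Corollary~\ref{cor:test}, exact convergence holds for $k=0$ and all $\bar d_0,\bar\nu$, even when every stored window is disturbed.

\emph{Parameters that act only on an unmeasured state.}
Let $k=0$, $\bar\theta=1$, and
\[
\dot x_1=-x_1+x_2+d_1,\qquad\dot x_2=h(x_2,\theta)+u+d_2,
\]
with $y=x_1+\nu$ and $\mathcal X$ a large invariant box. Here $g_1=\partial/\partial x_2$ and $(\T^2g_1)(y)=h'-1$, where $h'=\partial h/\partial x_2$. So $h'$ and all its derivatives are virtual.

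For the one-sided Lipschitz function $h=-(2+\theta_1)x_2-(2+\theta_2)x_2^3$,
\[
2+\theta_2=-\frac{h'''}{6},\qquad2+\theta_1=\frac{(h'')^2}{2h'''}-h' .
\]
Hence the ultimate error is zero for all disturbance and noise bounds. By Remark~\ref{rem:det}, every deterministic scheme has ultimate error at least $\bar\theta$ once $\bar d_0$ is large.

For $h=-x_2+\theta\sin x_2$, the functions $\theta\cos x_2$ and $\theta\sin x_2$ are virtual. Matched scenarios with different parameters must therefore have opposite $\theta$, and their states $x_2$ must differ by a constant odd multiple of $\pi$. Their disturbances $d_2$ then differ by at least $\pi$. Conversely, the constant disturbances $\pm(\pi/2,-\pi/2)$ make $\theta$ and $-\theta$ equivalent through the shift $x_2\mapsto x_2+\pi$. The optimal ultimate error is thus $0$ for $\bar d_0<\pi/2$ and $\bar\theta$ for $\bar d_0\ge\pi/2$.

\emph{Smoothness cannot replace analyticity in (a).}
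Take states $c=c_1+ic_2$, $z,\eta\in\mathbb C$ and $\xi\in\R^3$, with
\begin{align*}
\dot c&=ic,&\dot z&=i\big[\theta(c_1+\xi_1)u+M\xi_3\big]z,\\
\dot\xi&=10(d-\xi),&\dot\eta&=-\eta+(c_2+\xi_2)z .
\end{align*}
The output is $(c_1+\xi_1,\eta)$, with $\bar\nu=0$ and $\bar d_0=0.9$. The set $|c|=|z|=1$, $\|\xi\|_\infty\le0.9$, $|\eta|\le2$ is invariant.

When $c_2(t)=1$, the value $(\dot\eta+\eta)(t)$ is nonzero. Its ratio under the inputs $u$ and $0$ is $\exp\big(i\theta\int_0^t(c_1+\xi_1)u\,d\tau\big)$. The signal $c_1+\xi_1$ is measured, and it is nonzero when $c_1=1$. So replays determine $\theta$, and $\varrho=0$.

Now choose a smooth function $\chi$ with $\chi(r)=r$ for $|r|\le3/4$, $|\chi|\le0.8$ and $|\chi'|\le1$. Take $c(0)=i$ and $\xi_j=-\chi(c_j)$ for $j=1,2$. The input then acts only while $|c_1|>3/4$, and $z$ affects the output only while $|c_2|>3/4$. These two kinds of intervals are disjoint and alternate.

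On each interval of the first kind, let $\xi_3$ be a fixed small smooth bump multiplied by an independent uniform variable on $[0,1]$. Let $\xi_3=0$ elsewhere, and choose $M$ so that $M$ times the integral of the bump is $2\pi$. The disturbance $d=\xi+\dot\xi/10$ satisfies \eqref{eq:class} with $k=\infty$ for suitable $\bar d_j$.

Each random rotation stays invisible until the input has stopped acting. So the successive visible phases of $z$ are independent and uniform, for every $\theta$ and every scheme. No scheme has ultimate error below $\bar\theta$, although $\varrho=0$.

\section{Conclusion}

For analytic plants on a compact invariant set with bounded exogenous disturbance and noise, and under any one of conditions (a)--(c), the optimal ultimate parameter error from one randomly probed run equals the error from unlimited replays. The only unavoidable error then comes from scenarios with the same input-output map.

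The constants $J$ and $\gamma$ are obtained by compactness, and the refreshed law uses stacks of growing dimension. The result therefore gives no convergence rate and no bound on computation. It remains open whether minimal plants need any smoothness of the disturbance.

\end{document}
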